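\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Equivalence of Monotone and Classical Mean-Variance Portfolio Selection Under Convex Constraints and Jumps}
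\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the markets in which monotone mean-variance (MMV) and mean-variance (MV) portfolio selection have the same value under every predictable closed convex constraint that allows zero investment. The interest rate is constant, and returns follow a locally square-integrable semimartingale admitting an equivalent local martingale measure with square-integrable density. The answer is a local gain-loss inequality, and it suffices to test conic constraints. For It\^o semimartingales with a nondegenerate Brownian part and a nonvanishing risk premium, it holds if and only if prices are continuous. For L\'evy returns with nonsingular covariance and fixed convex constraint sets containing zero, we bound the gap between the two values uniformly over all such sets. The bound is attained for one asset, and has the exact short-horizon and long-horizon rates for any number of assets. The gap vanishes for all these sets exactly when the jumps lie in an explicit paraboloid.
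\end{abstract}

\section{Introduction}
\label{sec:intro}

An investor with mean-variance (MV) preferences, in the tradition of \citet{markowitz}, ranks square-integrable payoffs by
\[
\wt J_\theta(X)=\Eb[X]-\frac{\theta}{2}\mathrm{Var}[X],\qquad \theta>0 .
\]
Because variance also penalizes gains, this investor may reject a payoff in favor of a smaller one. \citet{mmrt} remove the defect by passing to the smallest monotone functional above $\wt J_\theta$, the monotone mean-variance (MMV) criterion
\[
J_\theta(X)=\inf\Big\{\Eb[ZX]+\frac{\Eb[Z^2]-1}{2\theta}:\ Z\in\Lc^2,\ Z\ge0,\ \Eb[Z]=1\Big\}.
\]
The two agree at $X$ exactly when $X\le \Eb[X]+1/\theta$. A basic question in dynamic trading is whether the correction matters at the optimum.

With continuous prices it does not. This was found by \citet{tz} in a factor model and by \citet{sl} in general. \citet{sz} extended the equivalence to conic constraints in a diffusion model with constant coefficients, and traced it to an orthogonality property of projections onto cones. \citet{hsx} allowed random coefficients. \citet{ds} treated general trading constraints, assuming continuous prices and that not investing is allowed.

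With jumps, the unconstrained case is well understood. Equivalence holds exactly when the variance-optimal signed martingale measure is nonnegative \citep{cerny,llp2}. For L\'evy returns with mean $B$ and covariance $\Sigma$ per unit time, this means that every jump $z$ satisfies
\begin{equation}
\label{eq:half}
B^\top\Sigma^{-1}z\le1 ;
\end{equation}
see \citet{llp1}, who also treat one asset without short selling, and \citet{crs}. Small jumps are therefore harmless. Less is known when jumps and constraints are both present. Cone-constrained MV problems are solved by \citet{cs} and \citet{sx2}, and by \citet{cll} in discrete time. \citet{sx1} prove equivalence in a cone-constrained insurance model in which wealth only jumps downward. These solutions use the homogeneity of the value function, which is lost under non-conic constraints such as position limits. \citet{sz} ask what happens in general market models and under non-conic constraints, and \citet{hsx} raise the case of discontinuous prices.

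This paper identifies the markets in which the equivalence survives \emph{every} constraint. We assume a constant interest rate, locally square-integrable returns, and an equivalent local martingale measure with square-integrable density. Constraints are closed and convex, contain zero, and do not depend on wealth. They lie in a given closed convex cone $K$; the main cases are $K=\Rb^n$ and the long-only cone $\Rb^n_+$. We obtain two results.

The first, Theorem \ref{thm:semi}, concerns predictable constraints in a general semimartingale market, including discrete time. Equivalence holds under all of them if and only if it holds under the conic ones, and if and only if a local gain-loss inequality is satisfied. As a consequence we obtain a converse to the theorem of \citet{ds}. For an It\^o semimartingale with a nondegenerate Brownian part and a nonvanishing risk premium, \emph{any} jumps, however small or rare, destroy the equivalence under some predictable cone (Corollary \ref{cor:cont}).

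The second, Theorem \ref{thm:levy}, concerns a fixed constraint set in a L\'evy market with nonsingular $\Sigma$. It bounds the gap between the two values, uniformly over the set and over $\theta$, by the solution of one scalar differential equation. Half-lines attain the bound when $n=1$. In every dimension they approach its rate as the horizon tends to zero and to infinity. For $K=\Rb^n$, the gap vanishes under all fixed sets exactly when every jump satisfies
\begin{equation}
\label{eq:para}
B^\top\Sigma^{-1}z+\sqrt{B^\top\Sigma^{-1}B}\,\sqrt{z^\top\Sigma^{-1}z}\le2
\end{equation}
(Corollary \ref{cor:para}). Thus constraints replace the half-space \eqref{eq:half} by a paraboloid. This paraboloid is the polar set of the sphere defined by the orthogonality relation of \citet{sz}.

The works closest to ours are \citet{crs}, which has no constraints, and \citet{ds}, which has no jumps. We know of no earlier equivalence result that combines jumps with non-conic constraints. We use two established tools: the reduction of MMV to truncated quadratic utility \citep{cmmr,cerny}, and the opportunity processes of \citet{ck} and \citet{cs}. No constrained problem is solved explicitly, except on half-lines. In place of homogeneity we use first-order conditions for scaling down a position, and the convexity of the value function in the \emph{squared} shortfall.

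Section \ref{sec:model} formulates the two problems. Section \ref{sec:main} proves the two theorems and compares their criteria. Section \ref{sec:con} concludes.

\section{Model}
\label{sec:model}

We work on a filtered probability space $(\Omega,\Fc,(\Fc_t)_{t\in[0,T]},\Pb)$ satisfying the usual conditions, with $\Fc_0$ trivial. The interest rate is a constant $r$. The cumulative excess returns of $n$ risky assets form a semimartingale $R$ with $R_0=0$. Throughout, we assume:
\begin{quote}
$R$ is locally square-integrable, and is a local martingale under some $\Qb\sim\Pb$ with $\dd\Qb/\dd\Pb\in\Lc^2(\Pb)$.
\end{quote}
Holding the amounts $p_t$ in the risky assets leads from $x_0$ to the terminal wealth $x_0\ee^{rT}+G^\pi_T$, where
\[
\pi_t=\ee^{r(T-t)}p_t,\qquad G^\pi=\pi\cdot R=\int_0^\cdot\pi_t^\top\,\dd R_t .
\]
Both criteria are cash-additive, so we drop $x_0\ee^{rT}$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, with $x_\pm^2=(x_\pm)^2$, for numbers and random variables. For a process, $Y_{t-}$ and $Y_-$ denote left limits.

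Fix a closed convex cone $K\subset\Rb^n$. A \emph{constraint in $K$} is a predictable set-valued process $\Pi$ with closed convex values such that $0\in\Pi_t\subset K$. It is \emph{conic} if its values are cones. It is \emph{static} if it requires $p_t\in\Pi^\circ$ for a fixed set $\Pi^\circ$, that is, $\Pi_t=\ee^{r(T-t)}\Pi^\circ$. The admissible set $\Ac(\Pi)$ consists of the predictable $R$-integrable processes $\pi$ with $\pi_t\in\Pi_t$ and $\sup_t|G^\pi_t|\in\Lc^2$.

We record two facts about an admissible $\pi$.
\begin{itemize}
\item[(A1)] $G^\pi$ is a $\Qb$-martingale, because it is a $\sigma$-martingale with a $\Qb$-integrable supremum.
\item[(A2)] There are predictable sets $D_j\uparrow\Omega\times[0,T]$ such that $\pi^j=\pi\one_{D_j}\in\Ac(\Pi)$ is bounded, $G^{\pi^j}\in\Hc^2$, and $G^{\pi^j}_T\to G^\pi_T$ in $\Lc^2$.
\end{itemize}
Here $\Hc^2$ is the space of special semimartingales with a square-integrable martingale part and a drift of square-integrable variation. For (A2), note that $G^\pi$ is locally in $\Hc^2$. Stop it, truncate $\pi$, and use dominated convergence.

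\begin{problem}[Constrained MMV Problems]
Find $V_\theta(\Pi):=\sup_{\pi\in\Ac(\Pi)}J_\theta(G^\pi_T)$.
\end{problem}

\begin{problem}[Constrained MV Problems]
Find $\wt V_\theta(\Pi):=\sup_{\pi\in\Ac(\Pi)}\wt J_\theta(G^\pi_T)$.
\end{problem}

Clearly $V_\theta\ge\wt V_\theta\ge0$. We say that \emph{equivalence holds under $\Pi$} if $V_\theta(\Pi)=\wt V_\theta(\Pi)$ for all $\theta>0$. We use the representations
\begin{equation}
\label{eq:rep}
J_\theta(X)=\max_{y\in\Rb}\Big\{y-\frac1{2\theta}-\frac\theta2\Eb[(y-X)_+^2]\Big\},\qquad
\wt J_\theta(X)=\max_{y\in\Rb}\Big\{y-\frac1{2\theta}-\frac\theta2\Eb[(y-X)^2]\Big\}.
\end{equation}
The second is elementary; for the first see \citet{cmmr} and \citet{cerny}. Put
\[
v(y):=\inf_{\pi\in\Ac(\Pi)}\Eb[(y-G^\pi_T)_+^2],\qquad \wt v(y):=\inf_{\pi\in\Ac(\Pi)}\Eb[(y-G^\pi_T)^2].
\]
Then
\begin{equation}
\label{eq:red}
1+2\theta V_\theta=\sup_{y\ge0}\{2\theta y-\theta^2v(y)\},\qquad
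1+2\theta\wt V_\theta=\sup_{y\ge0}\{2\theta y-\theta^2\wt v(y)\}.
\end{equation}
Both are finite, since (A1) gives $v(y)\ge y^2/\Eb[(\dd\Qb/\dd\Pb)^2]$ for $y\ge0$. For conic $\Pi$ they equal $1/v(1)$ and $1/\wt v(1)$, by homogeneity.

The next lemma translates statements about values into statements about strategies.

\begin{lemma}
\label{lem:strat}
(i) If $V_\theta=\wt V_\theta$ and an MV-optimal strategy exists, then it is MMV-optimal, and every MMV-optimal strategy has the same terminal wealth.
(ii) If $\Pi$ is conic and $V_\theta>\wt V_\theta$, then no strategy is optimal for both problems.
\end{lemma}

\begin{proof}
(i) Let $G$ be the MV-optimal terminal gain and $y=\Eb[G]+1/\theta$. By \eqref{eq:rep} and $V_\theta=\wt V_\theta$, we have $G\le y$, and $(y,G)$ maximizes the concave functional $y-\frac\theta2\Eb[(y-G)_+^2]$. Any other maximizer $(y',G')$ satisfies $(y'-G')_+=y-G$, by strict convexity of the square. Hence $y'=y$ and $G'\ge G$. By (A1), $G'=G$.

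(ii) Suppose $G$ is optimal for both, with maximizers $y$ and $\wt y$ in \eqref{eq:rep}. Then $Z=\theta(y-G)_+$ and $\wt Z=\theta(\wt y-G)$ have mean one. Every positive multiple of $G$ is attainable, so $\Eb[ZG]=\Eb[\wt ZG]=0$. Thus $Z-\wt Z$ is a nondecreasing function of $G$ that has mean zero and is uncorrelated with $G$, so it vanishes. Hence $\wt Z\ge0$ and $J_\theta(G)=\wt J_\theta(G)$, a contradiction.
\end{proof}

Finally we recall the opportunity processes of the cone $K$ \citep{cs}. For a stopping time $\tau\le T$ and $\eta\in\Lc^2(\Fc_\tau)$, let
\[
\mathcal V_\tau(\eta):=\essinf_{\pi\in\Ac(K)}\Eb\big[(\eta-G^\pi_T+G^\pi_\tau)^2\,\big|\,\Fc_\tau\big],\qquad
L_\tau:=\mathcal V_\tau(1),\qquad L'_\tau:=\mathcal V_\tau(-1).
\]
We check the standard properties for our admissible class.

\begin{lemma}
\label{lem:opp}
We have $\mathcal V_\tau(\eta)=L_\tau\eta_+^2+L'_\tau\eta_-^2$, and the essential infimum is the limit of a decreasing sequence. Moreover, $L_\tau,L'_\tau\in(0,1]$, and $L_\tau$ is the value at $\tau$ of a c\`adl\`ag submartingale $L$.
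\end{lemma}

\begin{proof}
Strategies after $\tau$ can be pasted along $\Fc_\tau$-events and multiplied by bounded nonnegative $\Fc_\tau$-measurable factors. This gives the first sentence. Taking $\pi=0$ gives $L_\tau,L'_\tau\le1$. If $\varphi$ is the density process of $\Qb$, then (A1) and Cauchy--Schwarz give $L_\tau,L'_\tau\ge\varphi_\tau^2/\Eb[\varphi_T^2|\Fc_\tau]>0$.

Not trading between $\sigma$ and $\tau\ge\sigma$ gives $L_\sigma\le\Eb[L_\tau|\Fc_\sigma]$. If $\tau_j\downarrow\tau$, then for every $\pi\in\Ac(K)$,
\[
\Eb[L_\tau]\le\Eb[L_{\tau_j}]\le\Eb[(1-G^\pi_T+G^\pi_{\tau_j})^2]\to\Eb[(1-G^\pi_T+G^\pi_\tau)^2].
\]
Hence $\Eb[L_{\tau_j}]\to\Eb[L_\tau]$. A bounded submartingale system that is right-continuous in expectation is aggregated by a c\`adl\`ag submartingale \citep{dl}.
\end{proof}

We shall use several times that a nonnegative c\`adl\`ag supermartingale stays at zero from the first time that it, or its left limit, vanishes.

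\section{Main Results}
\label{sec:main}

Section \ref{sub:semi} treats predictable constraints and Section \ref{sub:levy} static ones. Section \ref{sub:com} compares the resulting criteria.

\subsection{Predictable Constraints in Semimartingale Markets}
\label{sub:semi}

Choose a predictable increasing process $A$ with $A_0=0$, and predictable $b$, $c$, $\nu$, with the following properties. The drift of the special semimartingale $R$ is $\int b\,\dd A$. Its continuous martingale part has quadratic variation $\int c\,\dd A$. The random measure recording $(\Delta R_t,L_t)$ at the jump times of $R$ has compensator $\nu_t(\dd z,\dd l)\,\dd A_t$. Let $F_t(\dd z)$ be the first marginal of $\nu_t$. We take versions with $\int|z|^2F_t(\dd z)<\infty$, and with $c_t=0$ and $b_t=\int zF_t(\dd z)$ whenever $\Delta A_t>0$ \citep[II.2.9]{js}. ``Almost every'' (a.e.) refers to $\Pb\otimes\dd A$.

Call $a\in\Rb^n$ \emph{tame} at $(\omega,t)$ if $a^\top c_ta=0$ and $\int|a^\top z|F_t(\dd z)<\infty$. In words, the position $a$ has infinitesimally finite variation. Its drift between jumps is then
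\[
b^0_t(a):=a^\top b_t-\int a^\top z\,F_t(\dd z).
\]
Put $\psi(x,l):=x_+-l\,x_-$. For tame $a$ define
\begin{equation}
\label{eq:Gamma}
\Gamma_t(a):=\psi\big(b^0_t(a),L_{t-}\big)+\int\psi\big(a^\top z\,(1-a^\top z)_+,\,l\big)\,\nu_t(\dd z,\dd l),
\end{equation}
and set $\Gamma_t(a):=+\infty$ otherwise. Thus $\Gamma_t(a)$ is the rate of gains of $a$ minus the rate of its losses, the latter discounted by $L$. Each jump is weighted by the shortfall that it leaves from a unit target.

\begin{theorem}
\label{thm:semi}
Under the assumptions of Section \ref{sec:model}, the following are equivalent.
\begin{itemize}
\item[(i)] Equivalence holds under every constraint in $K$.
\item[(ii)] Equivalence holds under every conic constraint in $K$.
\item[(iii)] For a.e.\ $(\omega,t)$ with $L_{t-}<1$,
\[
\Gamma_t(a)\le0\quad\text{for every $a\in K$ with }F_t(a^\top z>1)>0 .
\]
\end{itemize}
If (iii) fails, there is a conic constraint in $K$ under which, for every $\theta$, the values differ and no strategy is optimal for both problems.
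\end{theorem}

\begin{proof}
That (i) implies (ii) is trivial. The last assertion follows from the equivalence of (ii) and (iii), the formulas $1/v(1)$ and $1/\wt v(1)$, and Lemma \ref{lem:strat}. Steps 1--3 prove that (iii) implies (i). Steps 4--7 prove that (ii) implies (iii).

\medskip\noindent\emph{Step 1: scaling down a given strategy.}
Assume (iii). Fix $\Pi$, $y>0$, and $\pi\in\Ac(\Pi)$ with $G^\pi\in\Hc^2$. By (A2) and \eqref{eq:red}, it suffices to prove
\begin{equation}
\label{eq:goal}
\wt v(y)\le\Eb[(y-G^\pi_T)_+^2].
\end{equation}
Minimize $\Eb[(y-(k\cdot G^\pi)_T)^2]$ over predictable $k$ with values in $[0,1]$. Consider the finite measure generated by $\Pb$ and the sum of the predictable quadratic variation of the martingale part of $G^\pi$ and the variation of its drift. In $\Lc^2$ of this measure the set of such $k$ is weakly compact, and the objective is convex and continuous on it. So a minimizer $k^*$ exists.

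Put $\pi^*=k^*\pi\in\Ac(\Pi)$, $G=G^{\pi^*}$ and $Y=y-G$. Varying $k^*$ toward $1$, and toward $(1-k)k^*$, gives
\begin{equation}
\label{eq:foc}
\Eb[Y_T(G^\pi_T-G_T)]\le0,\qquad \Eb[Y_T(k\cdot G)_T]\ge0\quad\text{for all predictable $k\in[0,1]$}.
\end{equation}
We will show that $Y_T\ge0$. Convexity then gives $(y-G^\pi_T)_+^2\ge Y_T^2-2Y_T(G^\pi_T-G_T)$, and \eqref{eq:goal} follows from the first inequality in \eqref{eq:foc}.

\medskip\noindent\emph{Step 2: the marginal value of wealth.}
Let $Z_t=\Eb[Y_T|\Fc_t]$ and $S_t=\Eb[Y_T^2|\Fc_t]$. Taking $k=\one_E\one_{(t,T]}$ with $E\in\Fc_t$ in \eqref{eq:foc} gives $S_t\le Y_tZ_t$. Together with Jensen's inequality and Lemma \ref{lem:opp}, this yields
\begin{equation}
\label{eq:sand}
Z^2\le S\le YZ\le Y^2,\qquad LY\le Z\le Y\ \text{ on }\{Y>0\}.
\end{equation}
By right-continuity these hold for all $t$ simultaneously, and also for left limits.

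If $Y$ or $Y_-$ ever vanishes, then so does $S$ or $S_-$, and hence $Y_T=0$. Conversely, from the first zero of $S$ onward we have $Y=0$, by (A1). Hence $Z$ has the same strict sign as $Y$ wherever $Y\ne0$. To prove $Y_T\ge0$, it remains to rule out jumps of $Y$ from $(0,\infty)$ to $(-\infty,0)$.

\medskip\noindent\emph{Step 3: no jump crosses the target.}
First consider the set $\{Y_->0,\,L_-=1\}$. There \eqref{eq:sand} gives $Z_-=Y_-$ and $U_-=0$, where $U:=S-Z^2$. The process $U$ is a nonnegative supermartingale with Doob--Meyer drift $-\langle Z\rangle$. It is absorbed at zero, so $\one_{\{U_-=0\}}\cdot U=0$, and therefore $\one_{\{U_-=0\}}\cdot\langle Z\rangle=0$. Hence $Z=Z_->0$ on this set, and so $Y>0$ there.

It remains to show that the predictable set
\[
D=\{Y_->0,\ L_-<1,\ F(a^\top z>1)>0\},\qquad a:=\pi^*/Y_-\in K,
\]
is null. Suppose not. By (iii), $a$ is tame and $\Gamma(a)\le0$ a.e.\ on $D$. Shrink $D$, keeping its measure positive, so that $A$, $|b^0(\pi^*)|$ and $\int(|\pi^{*\top}z|+|\pi^{*\top}z|^2)F(\dd z)$ are bounded on it. Then
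\[
\one_D\cdot G=\int\one_D\,b^0(\pi^*)\,\dd A+\sum\one_D\,\Delta G
\]
has square-integrable total variation. Also $b^0=0$ where $\Delta A>0$. Hence, by optional projection,
\begin{equation}
\label{eq:proj}
\Eb[Y_T(\one_D\cdot G)_T]=\Eb\Big[\int\one_DZ_-\,b^0(\pi^*)\,\dd A+\sum\one_DZ\,\Delta G\Big].
\end{equation}
By \eqref{eq:sand}, $Z_-b^0(\pi^*)\le Y_-^2\,\psi(b^0(a),L_-)$ on $D$. At a jump in $D$, write $x=a^\top\Delta R$, so that $\Delta G=Y_-x$ and $Y=Y_-(1-x)$. Then
\[
Z\,\Delta G\le Y_-^2\,\psi\big(x(1-x)_+,L\big).
\]
For $x\le1$ this follows from \eqref{eq:sand}. For $x>1$ it is strict, because $Z<0$. Jumps with $x>1$ occur in $D$ with positive probability. So \eqref{eq:proj} is strictly less than $\Eb\int\one_DY_-^2\Gamma(a)\,\dd A\le0$, contradicting \eqref{eq:foc}. This proves (i).

\medskip\noindent\emph{Step 4: localizing a violation.}
Now assume (ii), and suppose that (iii) fails. Fix $(\omega,t)$. The set $\{a\in K:F_t(a^\top z>1)>0\}$ is relatively open in $K$, and the tame vectors form a linear subspace. If this subspace contains $K$, then $\Gamma_t$ is continuous on $K$. If not, then $\Gamma_t=+\infty$ on a dense relatively open subset of $K$. In either case, a violation of (iii) is witnessed by a member of a fixed countable dense subset of $K$.

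So there are a constant vector $a\in K$ and a predictable set $D$ of positive measure on which
\[
L_-<1,\qquad F(a^\top z>1)>0,\qquad \Gamma(a)>0 .
\]
Put $\gamma=a^\top ca+\int(a^\top z)^2F(\dd z)$. Shrinking $D$, we may assume that $A\le M$, $|a^\top b|\le M$ and $1/M\le\gamma\le M$ on $D$, for a constant $M$. We may also assume one of the following.
\begin{itemize}
\item[(a)] $D$ is the graph of a predictable time, and $\Delta A>0$ on $D$.
\item[(b)] On $D$, $\Delta A=0$, $a$ is tame, and $\int|a^\top z|F(\dd z)\le M$.
\item[(c)] On $D$, $\Delta A=0$ and $a$ is not tame.
\end{itemize}
Let $G=a\one_D\cdot R\in\Hc^2$. Define
\[
H:=G-\sum\Delta G\,(\Delta G\wedge1)\ \text{ in cases (a) and (b)},\qquad H:=G\ \text{ in case (c)}.
\]
In cases (a) and (b), $H$ has finite variation and $\Delta H=\Delta G(1-\Delta G)_+$. Let $H^{\downarrow}$ be its negative variation. Since $\psi(x,l)=x+(1-l)x_-$, taking compensators gives
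\begin{equation}
\label{eq:pos}
\Eb\Big[H_T+\int_0^T(1-L)\,\dd H^{\downarrow}\Big]=\Eb\int_0^T\one_D\,\Gamma(a)\,\dd A>0\qquad\text{in cases (a) and (b).}
\end{equation}

\medskip\noindent\emph{Step 5: a test cone.}
Take stopping times $\sigma\le\tau\le T$ as follows. In case (a), $\sigma=0$ and $\tau$ is the predictable time, capped at $T$. In cases (b) and (c), take any pair with $\int_\sigma^\tau\one_D\,\dd A\le\varepsilon$, where $\varepsilon$ is small. Below, $C$ denotes constants that depend only on $M$ and $T$.

Put $\hat G=G^\tau-G^\sigma$ and $\|k\|^2=\Eb\int_\sigma^\tau\one_Dk^2\,\dd A$. For predictable $k$ with $\|k\|<\infty$,
\begin{equation}
\label{eq:norm}
C^{-1}\|k\|\le\|(k\cdot\hat G)_\tau\|_{\Lc^2}\le\big\|\sup\nolimits_t|(k\cdot\hat G)_t|\big\|_{\Lc^2}\le C\|k\|.
\end{equation}
In case (a) this holds because $\Eb[(k\cdot\hat G)_\tau^2]=\Eb\int\one_Dk^2\gamma\,\dd A$. In cases (b) and (c), the martingale part has second moment $\Eb\int_\sigma^\tau\one_Dk^2\gamma\,\dd A$, while the variation of the drift has norm at most $M\sqrt\varepsilon\|k\|$. By \eqref{eq:norm}, (A2) and Fatou's lemma, a position $ka$ on $D\cap(\sigma,\tau]$, with $k\ge0$, is admissible exactly when $\|k\|<\infty$.

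For an integer $j\ge1$, let $E=\{H_\tau<H_\sigma,\ L_\tau\wedge L'_\tau\ge1/j\}\in\Fc_\tau$. Define a conic constraint by
\begin{equation}
\label{eq:cone}
\Pi=\Rb_+a\ \text{ on }D\cap(\sigma,\tau],\qquad \Pi=K\ \text{ after $\tau$ on }E,\qquad \Pi=\{0\}\ \text{ elsewhere}.
\end{equation}
Put $\ell=L_\tau\one_E+\one_{E^c}$ and $\ell'=L'_\tau\one_E+\one_{E^c}$. By Lemma \ref{lem:opp},
\[
\wt v(1)=\inf_{k\ge0}\Eb\big[\ell\,(Y_\tau)_+^2+\ell'\,(Y_\tau)_-^2\big],\qquad Y:=1-k\cdot\hat G .
\]
The objective is convex, continuous and coercive, by \eqref{eq:norm} and $\ell,\ell'\ge1/j$. Fix a minimizer $k$.

In the truncated problem one may use the same $k$ and stop trading at $\tau$ if $Y_\tau\le0$. Hence $v(1)\le\Eb[\ell\,(Y_\tau)_+^2]$. By (ii), $v(1)=\wt v(1)$. So $Y_\tau\ge0$, and $Y\ge0$ by (A1).

In particular $k\,\Delta\hat G\le Y_-$, so $F(k\,a^\top z>Y_-)=0$ a.e.\ on $D\cap(\sigma,\tau]$. Since $F(a^\top z>1)>0$ there, we get $k\le Y_-$. Altogether,
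\begin{equation}
\label{eq:kbound}
k\le Y_-\ \text{ a.e.\ on }D\cap(\sigma,\tau],\qquad k(\Delta\hat G)^2\le Y_-\,\Delta\hat G\,(\Delta\hat G\wedge1).
\end{equation}
Finally, varying $k$ toward $k+1$ gives
\begin{equation}
\label{eq:foc2}
\Eb[\ell\,Y_\tau\hat G_\tau]\le0 .
\end{equation}

\medskip\noindent\emph{Step 6: a one-interval inequality.}
We claim that
\begin{equation}
\label{eq:one}
\Eb[\psi(H_\tau-H_\sigma,L_\tau)]\le
\begin{cases}0&\text{in case (a)},\\ C\varepsilon^{3/2}&\text{in case (b)},\\ C\varepsilon&\text{in case (c)}.\end{cases}
\end{equation}
It suffices to show that $Y_\tau\hat G_\tau\ge H_\tau-H_\sigma-\Xi$, with $\Eb|\Xi|$ at most the right-hand side of \eqref{eq:one}. Indeed, \eqref{eq:foc2} then gives the same bound for $\Eb[\ell(H_\tau-H_\sigma)]$. As $j\to\infty$, this expectation tends to the left-hand side of \eqref{eq:one}.

In case (a), $Y_{\tau-}=1$, and \eqref{eq:kbound} gives the inequality with $\Xi=0$.

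In the other cases, \eqref{eq:norm} and \eqref{eq:kbound} give $\|\sup|Y-1|\|_{\Lc^2}\le C\sqrt\varepsilon\,(1+\|\sup|Y-1|\|_{\Lc^2})$. So for small $\varepsilon$,
\begin{equation}
\label{eq:small}
\|\sup|Y-1|\|_{\Lc^2}+\|\sup|\hat G|\|_{\Lc^2}\le C\sqrt\varepsilon .
\end{equation}
In case (c), take $\Xi=(1-Y_\tau)\hat G_\tau$. In case (b), integration by parts and \eqref{eq:kbound} give
\[
Y_\tau\hat G_\tau\ge\int_\sigma^\tau Y_-\,\dd H-\int_\sigma^\tau\hat G_-k\,\dd G .
\]
So we take $\Xi=\int_\sigma^\tau(1-Y_-)\,\dd H+\int_\sigma^\tau\hat G_-k\,\dd G$. The variations of $G$ and $H$ have compensators dominated by $C\one_D\,\dd A$. Hence
\[
\Eb|\Xi|\le C\varepsilon\,\Eb\big[\sup|Y-1|+\sup|\hat G|\,\sup Y\big]\le C\varepsilon^{3/2}
\]
by \eqref{eq:small}. This proves \eqref{eq:one}.

\medskip\noindent\emph{Step 7: summation.}
In case (a), \eqref{eq:one} already contradicts \eqref{eq:pos}. In the other cases, $t+\int_0^t\one_D\,\dd A$ is continuous and at most $T+M$. Let $\tau_i$ be the time at which it reaches $i\varepsilon$, capped at $T$. These times divide $[0,T]$ into at most $C/\varepsilon$ intervals, each of length at most $\varepsilon$. Put
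\[
I_\varepsilon:=\sum_i(1-L_{\tau_{i+1}})\,(H_{\tau_{i+1}}-H_{\tau_i})_- .
\]
Summing \eqref{eq:one} bounds $\Eb[H_T+I_\varepsilon]$ by $C\sqrt\varepsilon$ in case (b), and by $C$ in case (c). Let $\varepsilon\to0$ along a sequence.

In case (b), the negative variation of $H$ along the partition tends to $H^\downarrow_T$. As $L$ is bounded and right-continuous, $I_\varepsilon\to\int(1-L)\,\dd H^\downarrow$ pathwise. Fatou's lemma now contradicts \eqref{eq:pos}.

In case (c), Fatou's lemma gives $\liminf I_\varepsilon<\infty$ a.s. Let $\zeta$ be the first time at which $L$ or $L_-$ equals $1$. The supermartingale $1-L$ is bounded away from zero on compact subintervals of $[0,\zeta)$. So $G$ has finite variation on each of them. It follows that $a^\top ca=0$ a.e.\ on $D\cap[0,\zeta)$.

Next, stop the process $\sum|\Delta G|$ when it first reaches a given level. The stopped process is integrable, because $\sup|\Delta G|$ is. Its compensator is therefore finite, and so $\int|a^\top z|F(\dd z)<\infty$ a.e.\ on $D\cap[0,\zeta)$. Thus $a$ is tame a.e.\ on this set, which is therefore null by (c). But $L=1$ from $\zeta$ onward, so $D\subset[0,\zeta]$. Since $\one_D\,\dd A$ has no atoms, $D$ is null. This contradiction completes the proof.
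\end{proof}

For continuous $R$, condition (iii) is void, and we recover the equality of values due to \citet{ds} in our setting. The next corollary is the converse.

\begin{corollary}
\label{cor:cont}
Suppose that one can take $A_t=t$. Suppose also that, for a.e.\ $(\omega,t)$, the matrix $c_t$ is positive definite and $a^\top b_t>0$ for some $a\in K$. Then equivalence holds under every constraint in $K$ if and only if, almost surely, $a^\top\Delta R_t\le0$ for all $t$ and all $a\in K$. For $K=\Rb^n$, this means that $R$ is continuous.
\end{corollary}

\begin{proof}
Let $\bar b$ be the projection of $b$ onto $K$. Then $\bar b^\top b=|\bar b|^2>0$ a.e. Multiplying $\bar b$ by a small positive predictable process gives a strategy in $\Ac(K)$ with strictly positive drift. A small $\Fc_t$-measurable multiple of it shows that $L_t<1$ a.s.\ for each $t<T$. So $L_-<1$ a.e. No nonzero vector is tame. Hence (iii) says that, a.e., $F_t(a^\top z>1)=0$ for all $a\in K$. As $K$ is a cone, this is the stated condition.
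\end{proof}

\subsection{Static Constraints in L\'evy Markets}
\label{sub:levy}

Now let $R$ be a L\'evy process relative to the filtration, with mean $B$ per unit time, Brownian covariance $c$ and L\'evy measure $F$. We assume that
\[
\Sigma:=c+\int zz^\top F(\dd z)
\]
is positive definite, and that the assumptions of Section \ref{sec:model} hold for every horizon. By Girsanov's theorem, this is the case if $R$ is square-integrable and $c$ is positive definite. Define
\[
O(a):=\int(a^\top z-1)_+^2\,F(\dd z),\qquad q(a):=2a^\top B-a^\top\Sigma a+O(a).
\]
The function $O$ is convex and measures overshoot. The function $q$ is concave; it is twice the local utility of \citet{crs}.

The convex set $\{q\ge0\}$ is compact. Otherwise $q(ke)\ge0$ for some $e\ne0$ and all $k\ge0$. Letting $k\to\infty$ gives $e^\top ce=0$, $F(e^\top z<0)=0$ and $e^\top B\ge\int e^\top z\,F(\dd z)$. Then $e^\top R$ is a nondecreasing $\Qb$-local martingale, hence zero. This contradicts $e^\top\Sigma e>0$.

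For $e\in K$ and $w\ge1$, put
\begin{gather*}
m(e):=\max_{k\ge0}q(ke),\qquad s(e,w):=\max_{k\ge0}\{q(ke)-wO(ke)\},\\
\bar m:=\max_{a\in K}q(a),\qquad \delta(w):=\sup_{e\in K}\{m(e)-s(e,w)\}.
\end{gather*}
If $e^\top B>0$, then $s(e,1)=(e^\top B)^2/e^\top\Sigma e$ is the squared local Sharpe ratio of $e$, and $m(e)$ is its monotone counterpart. If $e^\top B\le0$, then $m(e)=s(e,w)=0$. All maximizers lie in $\{q\ge0\}$. So $\delta$ is Lipschitz and nondecreasing, with $0\le\delta\le\bar m$. Write $\delta(\infty)$ for its limit.

We measure the worst gap by
\[
\Gap(T):=\sup\Big\{\log\frac{1+2\theta V_\theta(\Pi)}{1+2\theta\wt V_\theta(\Pi)}:\ \theta>0,\ \Pi\text{ a static constraint in }K\Big\}.
\]
Two lemmas replace the homogeneity that is available for cones.

\begin{lemma}
\label{lem:convex}
Let $\mathcal G\subset\Lc^2$ be convex with $0\in\mathcal G$, and let $u(y)=\inf_{G\in\mathcal G}\Eb[(y-G)_+^2]$. Then $x\mapsto u(\sqrt x)$ is convex on $[0,\infty)$.
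\end{lemma}

\begin{proof}
The number $\sqrt{u(y)}$ is the $\Lc^2$-distance from the constant $y$ to the convex set $\mathcal G-\Lc^2_+$. The support function $\chi$ of this set is nonnegative, because the set contains $0$. By duality,
\[
u(\sqrt x)=\sup_{\|f\|_{\Lc^2}\le1}\big(\sqrt x\,\Eb[f]-\chi(f)\big)_+^2 .
\]
For $\alpha>0$ and $\chi\ge0$, the function $(\alpha\sqrt x-\chi)_+^2$ has the nondecreasing derivative $\alpha(\alpha-\chi/\sqrt x)_+$. For $\alpha\le0$ it vanishes. A supremum of convex functions is convex.
\end{proof}

\begin{lemma}
\label{lem:step}
Let $u$ vanish on $(-\infty,0]$, let $x\mapsto u(\sqrt x)$ be convex, and let $\lambda y^2\le u(y)\le y^2$ for $y\ge0$, where $\lambda>0$. Let $U,W\in\Lc^2$, and suppose that $W$ lies a.s.\ between $U$ and a constant $y_0\ge0$. If $\Eb[W_+^2]+w\,\Eb[W_-^2]\le\Eb[U_+^2]$ for some $w\ge0$, then
\[
\Eb[u(W)]+\lambda w\,\Eb[W_-^2]\le\Eb[u(U)].
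\]
\end{lemma}

\begin{proof}
Let $\ell$ be the right derivative of $u(\sqrt x)$ at $x=y_0^2$. Then $\ell\ge\lambda$. The function $u(y)-\ell y_+^2$ is nonincreasing to the left of $y_0$ and nondecreasing to the right. Hence $u(W)-u(U)\le\ell(W_+^2-U_+^2)$. Now take expectations.
\end{proof}

\begin{theorem}
\label{thm:levy}
In the L\'evy market above, let $w(\cdot)$ solve
\begin{equation}
\label{eq:ode}
w'(t)=\big(\bar m-\delta(w(t))\big)\,w(t),\qquad w(0)=1 .
\end{equation}
Then, for every static constraint $\Pi$ in $K$ and every $\theta>0$,
\begin{equation}
\label{eq:bound}
1+2\theta\wt V_\theta(\Pi)\le1+2\theta V_\theta(\Pi)\le\big(1+2\theta\wt V_\theta(\Pi)\big)\exp\Big(\int_0^T\delta(w(t))\,\dd t\Big).
\end{equation}
Moreover,
\begin{equation}
\label{eq:rates}
T\delta(1)\le\Gap(T)\le T\delta(\infty),\qquad\lim_{T\to0}\frac{\Gap(T)}T=\delta(1),\qquad\lim_{T\to\infty}\frac{\Gap(T)}T=\delta(\infty).
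\end{equation}
These relations remain true if the supremum in $\Gap(T)$ is restricted to the sets $\Rb_+e$, $e\in K$. If $n=1$, one of these sets attains the upper bound in \eqref{eq:bound} for every $T$.
\end{theorem}

\begin{proof}
\emph{Step 1: discretization.}
Divide $[0,T]$ into $N$ periods of length $h=T/N$. For the $j$th period from the end, let $\Pi_{(j)}$ be $\Pi^\circ$ multiplied by the minimum of $\ee^{r(T-t)}$ over that period. Consider strategies that are constant on each period, chosen at its start, square-integrable, and valued in $\Pi_{(j)}$. They are admissible, because $\Pi^\circ$ is convex and contains $0$. By dynamic programming, their value functions with $j$ periods to go satisfy $v_0(y)=y_+^2$, $\wt v_0(y)=y^2$, and
\[
v_j(y)=\inf_{\pi\in\Pi_{(j)}}\Eb[v_{j-1}(y-\pi^\top R_h)],\qquad
\wt v_j(y)=\inf_{\pi\in\Pi_{(j)}}\Eb[\wt v_{j-1}(y-\pi^\top R_h)].
\]
Every bounded admissible strategy is an $\Lc^2(\Pb\otimes\dd t)$-limit of such strategies. To see this, use on each period the average of the amounts $p_t$ over the preceding one, and zero on the first. The terminal gains then converge in $\Lc^2$. By (A2),
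\begin{equation}
\label{eq:conv}
v_N(y)\to v(y),\qquad \wt v_N(y)\to\wt v(y),\qquad \wt v_N\ge\wt v .
\end{equation}

Define
\[
O_h(a):=\frac{\Eb[(a^\top R_h-1)_+^2]}h,\qquad
q_h(a):=\frac{1-\Eb[(1-a^\top R_h)_+^2]}h .
\]
Then $q_h(a)=2a^\top B-a^\top\Sigma a-h(a^\top B)^2+O_h(a)$. As $h\to0$, the finite measures $h^{-1}x^2\,\Pb(a^\top R_h\in\dd x)$ converge weakly. Their limit is the sum of a mass $a^\top ca$ at zero and $x^2F(a^\top z\in\dd x)$, as one sees by differentiating the characteristic function twice. Since $(x-1)_+^2/x^2$ is bounded and continuous, $O_h\to O$ and $q_h\to q$ pointwise. By convexity the convergence is locally uniform. Since $q<0$ on a large sphere and $q_h$ is concave with $q_h(0)=0$, the sets $\{q_h\ge0\}$ lie in a fixed ball for small $h$.

Put $\bar m_h=\max_Kq_h$ and
\[
\delta_h(w):=\sup_{a\in K}\,\min_{0\le k\le1}\{q_h(a)-q_h(ka)+wO_h(ka)\}.
\]
Taking $a=0$, and then $k=0$, shows that $0\le\delta_h\le\bar m_h$ and that only $a\in\{q_h\ge0\}$ matter. So $\bar m_h\to\bar m$. Likewise $\delta_h(w)\to\sup_{a\in K}d(a)$, uniformly for bounded $w$, where
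\[
d(a):=\min_{0\le k\le1}\{q(a)-q(ka)+wO(ka)\}.
\]
This limit is $\delta(w)$. Indeed, if $a$ maximizes $q$ on $\Rb_+e$, then $d(a)\ge m(e)-s(e,w)$. Conversely, given $a$, let $k^*$ attain $s(a,w)$. If $k^*\le1$, then $d(a)=q(a)-s(a,w)\le m(a)-s(a,w)$. If $k^*>1$, then
\[
d(a)\le wO(a)\le wO(k^*a)=q(k^*a)-s(a,w)\le m(a)-s(a,w).
\]

\medskip\noindent\emph{Step 2: an induction over periods.}
Take $h$ so small that $h\bar m_h<1$. Define
\[
\lambda_j=(1-h\bar m_h)^j,\qquad \rho_0=1,\qquad w_j=\frac1{\rho_j\lambda_j},\qquad
\kappa_j=1+\frac{h\,\delta_h(w_j)}{1-h\bar m_h},\qquad \rho_{j+1}=\kappa_j\rho_j .
\]
The recursion of Step 1 gives $\lambda_jy_+^2\le v_j(y)\le y_+^2$. By Lemma \ref{lem:convex}, $v_j(\sqrt x)$ is convex in $x$. We claim that
\begin{equation}
\label{eq:ind}
\rho_j\,\wt v_j(y/\rho_j)\le v_j(y)+y_-^2/\rho_j\qquad\text{for all }y\in\Rb .
\end{equation}
For $y\le0$ this follows by not trading. For $j=0$ it is an equality. Assume it for $j$, and drop the index from $\rho,\kappa,\lambda,w$.

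Fix $y>0$ and $\pi\in\Pi_{(j+1)}$, and put $a=\pi/y\in K$. Choose $k\in[0,1]$ with $q_h(a)-q_h(ka)+wO_h(ka)\le\delta_h(w)$. Set
\[
U=y-\pi^\top R_h,\qquad W=\frac{y-k\pi^\top R_h}{\sqrt\kappa}.
\]
Since $1-hq_h(a)\ge1-h\bar m_h$,
\[
\Eb[W_+^2]+w\,\Eb[W_-^2]\le\frac{y^2}\kappa\big(1-hq_h(a)+h\delta_h(w)\big)\le y^2\big(1-hq_h(a)\big)=\Eb[U_+^2].
\]
Also $W=\alpha U+(1-\alpha)y_0$, with $\alpha=k/\sqrt\kappa\in[0,1]$ and $y_0=(1-k)y/(\sqrt\kappa-k)\ge0$. (If $k=\kappa=1$, take $y_0=0$.) As $\lambda w=1/\rho$, Lemma \ref{lem:step} gives
\begin{equation}
\label{eq:key}
\Eb[v_j(W)+W_-^2/\rho]\le\Eb[v_j(U)].
\end{equation}
The position $k\pi/(\kappa\rho)$ belongs to $\Pi_{(j+1)}$. Use it from the state $y/(\kappa\rho)$ and apply \eqref{eq:ind}:
\[
\kappa\rho\,\wt v_{j+1}\Big(\frac y{\kappa\rho}\Big)
\le\kappa\rho\,\Eb\Big[\wt v_j\Big(\frac{W}{\sqrt\kappa\,\rho}\Big)\Big]
\le\Eb\Big[\kappa\,v_j\Big(\frac W{\sqrt\kappa}\Big)+\frac{W_-^2}\rho\Big].
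\]
Convexity of $v_j(\sqrt x)$ and $v_j(0)=0$ give $\kappa v_j(W/\sqrt\kappa)\le v_j(W)$. So by \eqref{eq:key} the right-hand side is at most $\Eb[v_j(y-\pi^\top R_h)]$. Taking the infimum over $\pi$ proves \eqref{eq:ind} for $j+1$.

\medskip\noindent\emph{Step 3: the upper bound.}
We have $w_{j+1}=w_j/\big(1-h(\bar m_h-\delta_h(w_j))\big)$ and $1\le w_j\le1/\lambda_N$. This is a consistent one-step scheme for the locally Lipschitz equation \eqref{eq:ode}. Hence
\[
\rho_N=\frac1{w_N\lambda_N}\to\frac{\ee^{\bar mT}}{w(T)}=\exp\Big(\int_0^T\delta(w(t))\,\dd t\Big).
\]
For $y\ge0$, \eqref{eq:red}, \eqref{eq:conv} and \eqref{eq:ind} give
\[
1+2\theta\wt V_\theta\ge\frac{2\theta y}{\rho_N}-\theta^2\wt v_N\Big(\frac y{\rho_N}\Big)\ge\frac{2\theta y-\theta^2v_N(y)}{\rho_N}.
\]
Let $N\to\infty$ and take the supremum over $y$. This proves \eqref{eq:bound}.

\medskip\noindent\emph{Step 4: half-lines.}
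Let $\Pi^\circ=\Rb_+e$, with $e\in K$ and $e^\top B>0$. The MV equation obtained here is a case of those in \citet{cs} and \citet{sx2}; we derive it from Step 1. By homogeneity,
\[
v_j(y)=\big(1-h\max_{k\ge0}q_h(ke)\big)^jy_+^2 .
\]
For $y\le0$, Jensen's inequality and $e^\top B>0$ show that trading does not help the MV investor. Hence $\wt v_j(y)=\beta_jy_+^2+y_-^2$, where $\beta_0=1$ and
\[
\beta_{j+1}=\beta_j\Big(1-h\max_{k\ge0}\{q_h(ke)-O_h(ke)/\beta_j\}\Big).
\]
Letting $N\to\infty$ gives $1/v(1)=\ee^{m(e)T}$ and $1/\wt v(1)=w_e(T)$, where $w_e'=s(e,w_e)\,w_e$ and $w_e(0)=1$. Therefore
\begin{equation}
\label{eq:ray}
\log\frac{1+2\theta V_\theta}{1+2\theta\wt V_\theta}=\int_0^T\big(m(e)-s(e,w_e(t))\big)\,\dd t .
\end{equation}

Since $s(e,\cdot)$ is nonincreasing, \eqref{eq:ray} gives $\Gap(T)\ge T\delta(1)$. The bound $\Gap(T)\le T\delta(\infty)$ and the limit as $T\to0$ follow from \eqref{eq:bound}.

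Next, $q(ke)-wO(ke)\ge2ke^\top B-wk^2e^\top\Sigma e$. So $s(e,w)>0$ for every finite $w$, and hence $w_e(t)\to\infty$. By \eqref{eq:ray}, $\liminf_{T\to\infty}\Gap(T)/T\ge m(e)-s(e,w)$ for all $e$ and $w$. This completes \eqref{eq:rates}.

If $n=1$, at most one direction $e\in K$ has $e^\top B>0$. If there is none, then $\delta\equiv0$. If there is one, then $\bar m-\delta(w)=s(e,w)$. In that case $w_e=w$, and \eqref{eq:ray} equals the exponent in \eqref{eq:bound}.
\end{proof}

\subsection{Comparison Results}
\label{sub:com}

\subsubsection{The Jump Region for Static Constraints}

\begin{corollary}
\label{cor:para}
In the L\'evy market of Section \ref{sub:levy}, fix any $T>0$. The following are equivalent.
\begin{itemize}
\item[(i)] Equivalence holds under every static constraint in $K$.
\item[(ii)] Equivalence holds under every half-line $\Rb_+e$ with $e\in K$.
\item[(iii)] $a^\top z\le1$ for all $z\in\operatorname{supp}F$ and all $a\in K$ such that
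\begin{equation}
\label{eq:sphere}
a^\top\Sigma a=a^\top B .
\end{equation}
\end{itemize}
For $K=\Rb^n$, condition (iii) says that $\operatorname{supp}F$ lies in the paraboloid \eqref{eq:para}.
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). For $e^\top B>0$, let $a_e=(e^\top B/e^\top\Sigma e)\,e$. These are the nonzero solutions of \eqref{eq:sphere}, and $a_e$ maximizes $q-O$ on $\Rb_+e$.

If (iii) fails, then $O(a_e)>0$ for some $e\in K$. So $m(e)\ge q(a_e)>s(e,1)$, and \eqref{eq:ray} shows that (ii) fails.

If (iii) holds, then $O(a_e)=0$ for every such $e\in K$. As $O$ is nonnegative and differentiable, its gradient vanishes at $a_e$. Hence $a_e$ maximizes both of the concave functions $q$ and $q-wO$ on $\Rb_+e$, with the same value. So $\delta\equiv0$, and \eqref{eq:bound} gives (i).

Finally, in the norm $\sqrt{a^\top\Sigma a}$, the set \eqref{eq:sphere} is the sphere with center $\Sigma^{-1}B/2$ and radius $\sqrt{B^\top\Sigma^{-1}B}/2$. The maximum of $a^\top z$ over it is half the left-hand side of \eqref{eq:para}.
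\end{proof}

When $\Sigma=\sigma\sigma^\top$, put $\xi=\sigma^\top\Sigma^{-1}B$ and $\xi_{\mathrm c}=\sigma^\top a$. Then \eqref{eq:sphere} reads $\|\xi_{\mathrm c}\|^2=\xi^\top\xi_{\mathrm c}$, the orthogonality relation of \citet{sz}. It can fail for the projection onto a non-conic set. Nevertheless, Corollary \ref{cor:para} shows that its solutions decide the question for all fixed convex sets containing zero.

\subsubsection{Static Versus Predictable Constraints}

Take $K=\Rb^n$ in a L\'evy market with $B\ne0$ and $c$ positive definite. We have three nested criteria. Without constraints, the jumps must lie in the half-space \eqref{eq:half}. For all static constraints, they must lie in the paraboloid \eqref{eq:para}. For all predictable constraints, there must be no jumps. The first example separates the three.

\begin{example}
Let $B=(0.1,0)^\top$, $c=\mathrm{diag}(0.04,0.005)$ and $\Sigma=\mathrm{diag}(0.04,0.01)$. Let the only jump be a crash $z=(0,-x)^\top$ of the second asset, with intensity $0.005/x^2$. Since $B^\top\Sigma^{-1}z=0$, equivalence holds without constraints. By Corollary \ref{cor:cont}, it also holds under every long-only constraint.

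The left-hand side of \eqref{eq:para} is $5x$. So equivalence holds under all static constraints exactly when $x\le0.4$. For $x=0.5$ it fails on the half-line through $a=(1.25,-2.5)^\top$, which solves \eqref{eq:sphere} and has $a^\top z=1.25$. For every $x>0$, it fails under some predictable cone.
\end{example}

Without a Brownian part, jumps can be compatible with all predictable constraints, and the horizon then matters.

\begin{example}
Let $K=\Rb$ and $R_t=Bt+x(N^1_t-N^2_t)$. Here $B,x>0$, and $N^1,N^2$ are independent Poisson processes with intensity $\lambda$. Put $u=B/(2\lambda x)$. Then $\Sigma=2\lambda x^2$, and the classical unconstrained solution gives
\[
L_t=\ee^{-B^2(T-t)/\Sigma}=\ee^{-2\lambda u^2(T-t)} .
\]
By Corollary \ref{cor:para}, equivalence holds under all static constraints exactly when $u\le1$.

The positions with $F(az>1)>0$ are $a=\pm k/x$, $k>1$. For these, $\Gamma_t(-k/x)<0$ and $\Gamma_t(k/x)=\lambda k\,\big(2u-(1+k)L_t\big)$. By Theorem \ref{thm:semi}, equivalence holds under all predictable constraints exactly when $u\le L_0$, that is, when
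\[
T\le\frac{\log(1/u)}{2\lambda u^2}.
\]
\end{example}

\subsubsection{Further Discussions}

The cone \eqref{eq:cone} explains why predictable constraints are more demanding. It closes the market after the position $a$ has gained, and leaves it open after $a$ has lost. The position thus pays off exactly when later opportunities disappear, which creates a hedging demand for it.

If $a$ has infinite variation, its gains and losses over a short interval are much larger than the length of the interval. The hedging demand then cannot stay bounded, and a jump carries wealth beyond the target. If $a$ has finite variation, the demand is limited by the largest possible ratio of marginal values, $1/L$. This gives \eqref{eq:Gamma}. A static constraint in a L\'evy market cannot produce this effect. By Lemma \ref{lem:convex}, the marginal value per unit of shortfall can only fall after a gain.

\section{Conclusions}
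\label{sec:con}

We have characterized the square-integrable semimartingale markets of Section \ref{sec:model} in which MMV and MV values agree under all predictable closed convex constraints containing zero. For L\'evy markets with nonsingular covariance, we have characterized agreement under all fixed such sets and bounded the gap when it fails. In both settings, a non-conic constraint can break the equivalence only in a market where some cone breaks it too.

Our criteria concern all constraints in $K$ at once, so a particular constraint may preserve the equivalence even when they fail. For $n\ge2$ and a fixed horizon, we have only bounded $\Gap(T)$, and we do not know its exact value in general. Wealth-dependent constraints and random interest rates are not covered.

\end{document}
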